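# In-Context Feature Learning: Softmax Attention Needs Nearly Quadratically Less Context than Bounded-State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention unit performs in-context regression by averaging labels over a window, and pretraining can align this window with a subspace shared by all tasks. We study the case where each task has its own subspace, so that the window must be learned from the context, and ask whether the softmax is needed. Consider single-index tasks on the sphere in $\mathbb R^d$ whose labels first depend on the covariates at polynomial degree $\ell\ge3$, with signal strength $\lambda$. We show that a softmax transformer of width $O(d)$ learns the direction and the link function from $\tilde O(d^{\ell/2}/\lambda^2)$ examples. In contrast, every model that reads the context through $S\le d/(\lambda\log^2d)$ bits of state needs $\tilde\Omega(d^\ell/(\lambda^2S))$ examples. This covers deep linear attention, state-space models and one-layer softmax transformers, with arbitrary weights and feed-forward layers. The lower bound is unconditional, and it is tight up to logarithms for $d\le S\le d^{\lfloor\ell/2\rfloor}$. For every polynomial state size, the gap in context length approaches a square as $\ell$ grows, although each task is described by only $d$ numbers. The proof rests on a new memory–sample inequality for multi-pass streaming algorithms.

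## 1 Introduction

A pretrained transformer can solve a new regression problem from examples placed in its prompt, an ability known as *in-context learning* (ICL) (Brown et al., 2020; Garg et al., 2022). Softmax attention compares every pair of examples, which is expensive. Linear attention and state-space models instead summarize the context in a state of fixed size (Katharopoulos et al., 2020; Gu and Dao, 2023). It is natural to ask what this saving costs in the ability to learn.

Collins et al. (2024) gave an answer for a single attention unit. They showed that softmax attention is a nearest-neighbors regressor whose *attention window* is set during pretraining. The scale of the window follows the Lipschitzness of the tasks, and its directions follow a subspace that the tasks share. A single linear attention unit cannot form such a window. They left the case of several layers open.

Depth changes the comparison. With feed-forward layers, deep linear attention attains the minimax rate for Hölder regression in fixed dimension (Ching et al., 2026). The standard separations that survive depth concern copying and recall (Jelassi et al., 2024; Arora et al., 2024), where the object to be remembered is larger than the state. They do not apply to a regression function with few parameters. This leads to our question.

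> *Does softmax attention learn from fewer examples than **every** linear-attention or recurrent model of comparable size?*

We study tasks whose labels depend on a few directions of the input, and let those directions change from task to task. Pretraining then cannot store the window, and the model has to find it in the context.

> **Main Claim:** Softmax attention among the context tokens learns the *directions* of the attention window in context. A model with a bounded state can need almost the *square* of the context length to do the same.

**Outline.** The claim has two parts. Below, $\ell$ is the lowest polynomial degree at which the labels carry information about the covariates, and $\lambda$ is the signal strength.

**(1) Softmax attention learns its window in context – Section 3.** One transformer of width $O(d)$ and logarithmic depth learns an unknown direction and an unknown Lipschitz link from $\tilde O(d^{\ell/2}/\lambda^2)$ examples. For long contexts it attains the one-dimensional nonparametric rate. The result extends to $k$ directions (Theorem 3.1).

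**(2) Bounded-state models need longer contexts – Section 4.** When $\lambda S\le d/\log^2d$, a model with $S$ bits of state does essentially no better than a constant prediction until it has seen $\tilde\Omega(d^\ell/(\lambda^2S))$ examples (Theorem 4.1). It may know the query in advance, read the context many times and use unlimited computation. This lower bound is our main technical contribution.

Together the two parts give the following context lengths, up to logarithmic factors (Theorem 4.2).

| Competing model | State $S$ | Signal $\lambda$ | Sufficient for softmax | Necessary for competitor |
|---|---|---|---|---|
| State-space model, or one softmax layer | $d$ | $1/\mathrm{polylog}\,d$ | $d^{\ell/2}$ | $d^{\ell-1}$ |
| Deep linear attention | $d^2$ | $1/d$ | $d^{\ell/2+2}$ | $d^{\ell}$ |
| Any polynomial state | $d^a$ | $d^{1-a}$ | $d^{\ell/2+2a-2}$ | $d^{\ell+a-2}$ |

**Tightness of results.** We match the lower bound for all $d\le S\le d^{\lfloor\ell/2\rfloor}$. In that range, $\tilde\Theta(d^\ell/(\lambda^2S))$ is therefore the exact tradeoff between state and context. The first row also shows that, at polylogarithmic noise, the exponent $\ell-1$ of online stochastic gradient descent (Ben Arous et al., 2021; Joshi et al., 2025) is optimal among all algorithms with nearly linear memory.

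**Notations.** We write $\mathcal U^d$ for the uniform distribution on $\mathbb S^{d-1}$ and $\mathbb O^{d\times k}$ for the matrices with orthonormal columns. The Euclidean and operator norms are $\|\cdot\|$. Asymptotic notation hides constants that depend only on the fixed parameters $\ell,k,R$. A tilde also hides powers of $\log(nd)$.

### 1.1 Additional Related Work

**Nonlinear ICL.** Oko et al. (2024), Nishikawa et al. (2025) and Oh et al. (2025) analyze the training of transformers and Mamba on single-index tasks. Anato et al. (2026) construct transformers that select the scale of the window in context in one dimension. Letey et al. (2026) identify limits of a linear-attention block on nonlinear tasks, and Arda et al. (2026) compare particular attention and state-space architectures. Our lower bound uses only the size of the state.

**Index models.** Our parameter $\ell$ is the spherical version of the generative exponent of Damian et al. (2024). The statistic computed by our first attention layer comes from tensor unfolding (Montanari and Richard, 2014). We use it in the kernel form of Damian et al. (2025), with spherical harmonics as in Joshi et al. (2025). The latter work also gives low-degree evidence that $d^{\ell/2}$ examples are needed in polynomial time, and a $d^\ell$ lower bound for statistical queries. Statistical query bounds do not apply to a model that can store individual examples, as a recurrent state can.

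**Memory–sample tradeoffs.** The closest lower bounds are those of Dagan and Shamir (2018) and Dudeja and Hsu (2024), who derive tradeoffs of the same product form from communication complexity. For the vector-valued problems nearest to ours, Dudeja and Hsu require a signal of size $d^{-\Omega(\ell)}$. Such a requirement would exclude the first row of our table and a nearly quadratic gap.

Branching-program methods allow strong signals (Raz, 2017; Garg et al., 2018), gain a factor $1/\lambda$ from noise (Garg et al., 2021), and extend to a constant number of passes (Lyu et al., 2023). They determine the exponent of the sample size only up to a constant factor, which does not distinguish $\ell/2$ from $\ell$. We borrow their idea of truncating the posterior. Conditioning on the states between passes is also standard; see Braverman et al. (2024).

## 2 Preliminaries

**ICL regression tasks.** A task consists of a matrix $B\in\mathbb O^{d\times k}$ and a label channel $\nu(\cdot\mid u)$, $u\in\mathbb R^k$. An example is generated by
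$$x\sim\mathcal U^d,\qquad u=\sqrt d\,B^\top x,\qquad y\sim\nu(\cdot\mid u).$$
The link is $g(u)=\mathbb E[y\mid u]$, and the target is $f(x)=g(\sqrt d\,B^\top x)$. We assume throughout that $\mathbb E[y^2\mid u]\le1$, and that $g$ is $L$-Lipschitz with $|g|\le L\le1$. For $k=1$ we write $w$ for $B$.

The prompt contains $n$ independent examples and an independent query $x_{n+1}\sim\mathcal U^d$. The loss of a prediction $\hat y$ is
$$\mathcal L=\mathbb E\big(\hat y-f(x_{n+1})\big)^2. \tag{ICL}$$
When the task is random, the expectation includes it, and $\mathcal L$ is the pretraining loss.

**Definition 2.1 (Order and signal strength).** The *order* of a task is the smallest degree $\ell$ of a polynomial $q$ for which $\mathbb E[q(x)\mid y]$ is not almost surely constant. Let $\bar\nu$ be the marginal law of $y$. The task has *signal strength at most* $\lambda\le1$ if
$$\nu(dy\mid u)=(1+r(y,u))\,\bar\nu(dy),\qquad |r|\le\lambda .$$

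We use the following family to state explicit rates.

**Definition 2.2 (The distribution $D_\lambda$).** Let $k=1$ and $d\ge4$, and let $\mu_d(u)\propto(1-u^2/d)^{(d-3)/2}$ be the density of $u$. Fix a smooth, even, nonzero function $\chi\ge0$ supported in $[-1,1]$. Put $g_0=c\,\chi^{(\ell)}/\mu_d$, where $c>0$ is chosen independently of $d$ so that $|g_0|,|g_0'|\le1$. Under $D_\lambda$, the direction is $w\sim\mathcal U^d$, and the label $y\in\{\pm1\}$ has mean $\lambda g_0(u)$.

These tasks have order $\ell$, signal strength at most $\lambda$, and $L=\lambda$. The best constant prediction has loss $\mathcal L_0=\Theta(\lambda^2)$ (Lemma A.2).

**The softmax transformer.** Split the context into three consecutive segments $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor$. Token $z_i$ contains $x_i$, $y_i$, zero padding, and a one-hot flag. The flag says whether the token lies in one of the three segments, is the query, or is a start token $z_0$. We set $x_0=0$ and $y_0=y_{n+1}=0$.

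Each layer applies multi-head attention and then a gated feed-forward map of hidden width $O(d)$:
$$z_i\leftarrow z_i+\sum_h\frac{\sum_je^{z_j^\top M_hz_i}\,V_hz_j}{\sum_je^{z_j^\top M_hz_i}},\qquad z_i\leftarrow z_i+W_3(W_1z_i\odot W_2z_i). \tag{ATTN}$$
The prediction is one coordinate of the query token, clipped to $[-L,L]$.

**Bounded-state models.** We compare this transformer with the following class.

**Definition 2.3 (State).** A predictor has *state* $S$ if it reads the examples in order $P$ times, keeping $s$ bits of memory between consecutive examples and between passes, with $Ps\le S$. Its prediction is a function of the final memory. The update and output maps are arbitrary measurable functions. They may depend on the query, the position, the pass and independent randomness.

**Remark 2.4 (Models covered).** Consider models with $T$ layers, $b$-bit numbers and arbitrary tokenwise maps. Let $W$ bound the width and the total feature dimension of the heads.

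1. *Linear attention*, causal or bidirectional, has $S=O(T^2W^2b)$. One pass accumulates the key–value matrices of a layer. The matrices of earlier layers suffice to recompute each token.
2. *State-space models* with $E$ state variables per channel have $S=O(TWEb)$. The same holds for causal sliding-window attention over $E$ tokens.
3. *Softmax attention from the query alone* has $S=O(T^2Wb)$, because each head keeps a running numerator and denominator. This includes every one-layer transformer.

With $W=\tilde O(d)$ and polylogarithmic $T,E,b$, the state is $\tilde O(d^2)$ in the first case and $\tilde O(d)$ in the others.

## 3 Softmax Attention Learns the Direction of Its Window in Context

Let $K(y,y')=e^{-(y-y')^2/2}$. Let $\kappa(x^\top x')$ be the reproducing kernel of the spherical harmonics of degree $\ell-1$, so that $\kappa$ is a polynomial of degree $\ell-1$. For two independent examples from a task, define
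$$\Gamma=d\;\mathbb E\big[K(y,y')\,\kappa(x^\top x')\,xx'^\top\big].$$
This matrix is positive semidefinite. For a task of order $\ell$ it is an average of gradient outer products (Appendix A). It thus plays the role of the direction-wise Lipschitzness of Collins et al. (2024).

**Theorem 3.1.** Fix $\ell\ge3$, $k\ge1$ and $R\ge1$, and let $d\ge k+8R$. For all $n$, $L$ and $\zeta>0$, there is a softmax transformer with width $O(d)$, $\ell+1$ heads and $O(\log n)$ layers such that, on every task with $B^\top\Gamma B\succeq\zeta I_k$ and $\operatorname{tr}\Gamma\le R\zeta$,
$$\mathcal L\le L^2\cdot\tilde O\left((nL^2)^{-\frac2{k+2}}+\frac d{n\zeta}+\frac{d^\ell}{(n\zeta)^2}\right).$$
Its weights depend on neither $B$ nor $\nu$, and are bounded by $\exp(O(\log^2n))$.

Every single-index task of order $\ell$ satisfies the hypothesis with $R=2$ and some $\zeta>0$. For $D_\lambda$ we have $\zeta=\Theta(\lambda^2)$ (Lemmas A.1 and A.2).

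The first term in the bound is the rate of Lipschitz regression in $k$ dimensions. The other two are the cost of finding the subspace. Since the bound holds task by task, it also bounds the optimal pretraining loss for any distribution over such tasks.

**How the layers are used.** First, each context token attends to tokens with similar labels, at $\ell$ different temperatures. The outputs encode an estimate of $\Gamma$, stored across the tokens. The middle layers then replace each $x_i$ by its projection onto the leading eigenspace of this estimate. The last layer is a single nearest-neighbors head acting on the projected covariates. Only the first step needs nonlinear attention between all pairs of tokens. The proof is in Appendix B.

## 4 Bounded-State Models Need Longer Contexts

We now show that the first step cannot be replaced by a small state.

**Theorem 4.1 (Lower bound for bounded state).** Let $k=1$ and $w\sim\mathcal U^d$. Fix any channel of order $\ell\ge3$ and signal strength at most $\lambda$, and put $p=\log(nd)$. Every predictor with state $S$ satisfies
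$$\mathcal L\ \ge\ \operatorname{Var}g(u)-L^2\cdot O\left(\sqrt{\frac{n\lambda^2(S+p)\,p^\ell}{d^\ell}}+\frac{\lambda(S+p)\,p}{d}+\frac1d\right).$$

The predictor may know the channel, and the bound holds for all weights. No amount of pretraining can therefore overcome it.

The first term has a simple meaning. The signal lies in a space of polynomials of dimension about $d^\ell$. A running average monitors one direction of that space, in which the signal is about $\lambda d^{-\ell/2}$ and the noise is $n^{-1/2}$. So $S$ running averages have total squared signal-to-noise ratio $n\lambda^2S/d^\ell$. The theorem says that adaptive, nonlinear and multi-pass use of the state gains only logarithmic factors. The second term accounts for the roughly $S/d$ examples that the state can store outright.

**Theorem 4.2 (Necessity of softmax).** Fix $\ell\ge3$ and let $d\to\infty$. Suppose that $S\ge d$ and $d^{-O(1)}\le\lambda\le d/(S\log^2d)$, and draw tasks from $D_\lambda$.

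**(a)** A softmax transformer of width $O(d)$ and depth $O(\log d)$ attains $\mathcal L=o(\mathcal L_0)$ with $n=\tilde O(d^{\ell/2}/\lambda^2)$.

**(b)** Every predictor with state $S$ has $\mathcal L\ge(1-o(1))\mathcal L_0$ whenever
$$n\le \frac{d^\ell}{\lambda^2S\log^{\ell+1}d}.$$

**(c)** If $S\le d^{\lfloor\ell/2\rfloor}$, a one-pass predictor with state $\tilde O(S)$ attains $\mathcal L=o(\mathcal L_0)$ with $n=\tilde O(d^\ell/(\lambda^2S))$.

*Proof.* For (a), apply Theorem 3.1 with $L=\lambda$, $\zeta=\Theta(\lambda^2)$ and $n=\lceil d^{\ell/2}\lambda^{-2}\log^Cd\rceil$, where $C$ is a large constant. For (b), we have $p=O(\log d)$, so all three error terms in Theorem 4.1 are $o(1)$, while $\operatorname{Var}g(u)=\mathcal L_0=\Theta(L^2)$. Part (c) is proved in Appendix D. ∎

Taking $S=d^a$ and $\lambda=d^{1-a}/\log^2d$ gives the last row of the table in Section 1. The ratio of the two exponents, $(\ell+a-2)/(\ell/2+2a-2)$, tends to $2$ as $\ell\to\infty$. The state can be larger than a description of $w$ by any polynomial factor, so the obstacle is the memory needed to *find* the direction.

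By Remark 2.4, the theorem also separates deep softmax transformers from one-layer ones. The advantage requires that the context tokens attend to one another.

## 5 Conclusion

Softmax attention can learn the directions of its attention window from the context. On the same tasks, every model with a bounded state needs a polynomially longer context, and the gap can be nearly quadratic. To our knowledge, this is the first unconditional separation of this size for in-context regression of a function that fits in the competing model's state.

**Limitations and Future Work.**

1. Theorem 3.1 bounds the optimal pretraining loss. We do not show that gradient descent finds these weights.
2. The lower bound needs $S$ to be below $d/\lambda$ by logarithmic factors. Some such condition is unavoidable under Definition 2.3, because a state of size $\tilde O(d^2/\lambda^2)$ can store enough examples for exhaustive search. The range in between is open.
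3. The covariates are normalized, as in Collins et al. (2024). For unnormalized Gaussian covariates, smoothed gradient methods reach the exponent $\ell/2$ with little memory (Damian et al., 2023).
4. For $k>1$, we assume that all directions are visible at the same order.

## Appendix A Preliminaries

Let $\Pi_j$ be the projection of $L^2(\mathcal U^d)$ onto the spherical harmonics of degree $j$. Their dimension $N_j$ is nondecreasing in $j$ and satisfies $(d/j)^j\le N_j\le d^j$ for $j\ge2$. Let $Q_j$ be the orthonormal polynomials of $\mu_d$, with positive leading coefficients, and write $\hat h_j=\mathbb E[h(u)Q_j(u)]$.

For a spherical harmonic $Y$ of degree $j$, the Funk–Hecke formula states that
$$\mathbb E_{w\sim\mathcal U^d}\big[h(\sqrt d\,w^\top x)Y(w)\big]=\hat h_jN_j^{-1/2}\,Y(x). \tag{1}$$
Hypercontractivity on the sphere (Beckner, 1992) states that
$$\|Y\|_q\le(q-1)^{j/2}\|Y\|_2\qquad(q\ge2). \tag{2}$$
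By Minkowski's inequality, (2) also holds for the Euclidean norm of a vector of such harmonics.

Let $\phi(x)$ list an orthonormal basis of the harmonics of degree $\ell-1$, so that $\kappa(x^\top x')=\phi(x)^\top\phi(x')$. Let $t(y)=\sqrt2\cos(\omega y+\vartheta)$, with independent $\omega\sim\mathcal N(0,1)$ and $\vartheta\sim\mathrm{Unif}[0,2\pi]$. Then $K(y,y')=\mathbb E_t[t(y)t(y')]$. Hence
$$\Gamma=\mathbb E_t[AA^\top],\qquad A=\sqrt d\;\mathbb E_{x,y}\big[t(y)\,x\,\phi(x)^\top\big]. \tag{3}$$
Cauchy–Schwarz gives $\|A\|\le\sqrt2$, so $\|\Gamma\|\le2$.

**Lemma A.1.** For a single-index task of order $\ell\ge3$,
$$\zeta:=w^\top\Gamma w=a_\ell^2\;\mathbb E\big[K(y,y')Q_\ell(u)Q_\ell(u')\big]>0,\qquad\operatorname{tr}\Gamma\le2\zeta,$$
where $a_\ell^2=\frac{d\ell(d+\ell-3)}{(d+2\ell-2)(d+2\ell-4)}=\Theta(1)$.

*Proof.* Fix $t$, and let $h=\mathbb E[t(y)\mid x]$. Let $H=\Pi_\ell h$, extended to $\mathbb R^d$ as a homogeneous harmonic polynomial. Row $i$ of $A$ represents $\sqrt d\,\Pi_{\ell-1}(x^{(i)}h)$, where $x^{(i)}$ is the $i$-th coordinate.

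Multiplication by $x^{(i)}$ changes harmonic degree by $\pm1$, and $\Pi_{\ell-2}h=0$. So only $H$ contributes. The polynomial $x^{(i)}H-\|x\|^2\partial_iH/(d+2\ell-2)$ is harmonic of degree $\ell+1$, which gives
$$AA^\top=\frac{d}{(d+2\ell-2)^2}\,\mathbb E[\nabla H\nabla H^\top].$$
Since $\mathbb E\|\nabla H\|^2=\ell(d+2\ell-2)\|H\|_2^2$ and $H=\hat h_\ell Q_\ell(u)$, we obtain $\|A\|_F^2=d\ell\,\hat h_\ell^2/(d+2\ell-2)$.

The Gegenbauer recurrence $uQ_\ell=a_{\ell+1}Q_{\ell+1}+a_\ell Q_{\ell-1}$ gives $\|A^\top w\|^2=a_\ell^2\hat h_\ell^2\ge\|A\|_F^2/2$. Averaging over $t$ proves the formula and the trace bound.

Finally, $\zeta/a_\ell^2=\mathbb E_\omega|\mathbb E[e^{\mathrm i\omega y}Q_\ell(u)]|^2$. This is positive because $\mathbb E[Q_\ell(u)\mid y]\ne0$ for a task of order $\ell$. ∎

**Lemma A.2.** Tasks from $D_\lambda$ have order $\ell$ and signal strength at most $\lambda$. Moreover, $\mathcal L_0=\Theta(\lambda^2)$ and $\zeta=\Theta(\lambda^2)$.

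*Proof.* On $[-1,1]$, the density $\mu_d$ is bounded below and has bounded derivative, uniformly in $d\ge4$. So the constant $c$ in Definition 2.2 exists.

Integration by parts gives $\mathbb E[g_0Q_j]=(-1)^\ell c\int\chi\,Q_j^{(\ell)}$, which vanishes for $j<\ell$. The leading coefficient of $Q_\ell$ is at least $(\mathbb Eu^{2\ell})^{-1/2}=\Omega(1)$, so $|\mathbb E[g_0Q_\ell]|=\Theta(1)$.

Thus $\bar\nu$ is uniform, $r(y,u)=\lambda yg_0(u)$, the order is $\ell$, and $\mathcal L_0=\Theta(\lambda^2)$. On $\{\pm1\}^2$ we have $K(y,y')=\frac{1+e^{-2}}2+\frac{1-e^{-2}}2yy'$. Lemma A.1 now gives $\zeta=\Theta(\lambda^2)$. ∎

## Appendix B Upper Bound for Softmax Attention

We prove Theorem 3.1. If $nL^2<1$ or $n\zeta<2d$, the zero prediction satisfies the bound. We therefore assume otherwise. Since $\zeta\le2$, this implies $n\ge d$.

### B.1 Estimating the Directions

Define
$$m_i=\frac d{|I_2|}\sum_{j\in I_2}K(y_i,y_j)\,\kappa(x_i^\top x_j)\,x_j,\qquad U=\frac1{2|I_1|}\sum_{i\in I_1}\big(x_im_i^\top+m_ix_i^\top\big). \tag{4}$$

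**Lemma B.1.** $\mathbb E\|U-\Gamma\|^2=\tilde O\big(d\operatorname{tr}\Gamma/n+d^\ell/n^2\big)$.

*Proof.* Fix $t$, and let $A_1,A_2$ be the empirical versions of $A$ on $I_1,I_2$. Then $U$ is the symmetric part of $\mathbb E_t[A_1A_2^\top]$. By Jensen's inequality it suffices to bound $\mathbb E\|A_1A_2^\top-AA^\top\|^2$ and average over $t$.

We use the following inequality of Tropp (2016). For independent centered $d_1\times d_2$ matrices $Y_i$, and $c=O(\log(d_1+d_2))$,
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le c\max\Big\{\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|,\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|\Big\}+c^2\,\mathbb E\max_i\|Y_i\|^2 .$$

Let $C$ be a fixed matrix with at most $d^{\ell-1}$ rows, and put $Y=\sqrt d\,t(y)\,C\phi(x)x^\top$. Then:

- $\mathbb EYY^\top\preceq2d\,CC^\top$.
- Cauchy–Schwarz and (2) with $q=4$ give $\|\mathbb EY^\top Y\|=O(\|C\|_F^2)$.
- Inequality (2) with $q=2\log n$ gives $\mathbb E\max_i\|Y_i\|^2=\tilde O(d\|C\|_F^2)$.

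Centering changes these bounds by at most constant factors. As $n\ge d$, we get for $s=1,2$
$$\mathbb E\|C(A_s-A)^\top\|^2=\tilde O\big((d\|C\|^2+\|C\|_F^2)/n\big). \tag{5}$$

Taking $C$ to be the identity gives $\mathbb E\|A_1\|^2\le2\|A\|^2+\tilde O(d^{\ell-1}/n)$. Now write
$$A_1A_2^\top-AA^\top=A_1(A_2-A)^\top+(A_1-A)A^\top .$$
Apply (5) with $C=A_1$, conditionally on the first segment, and with $C=A$. Both matrices have $d$ rows, so $\|C\|_F^2\le d\|C\|^2$. The result is $\tilde O(d\|A\|^2/n+d^\ell/n^2)$. Finally, $\mathbb E_t\|A\|^2\le\operatorname{tr}\Gamma$ by (3). ∎

Let $P=BB^\top$. The matrix $\Gamma$ commutes with every orthogonal map that fixes the columns of $B$. Hence $\Gamma=P\Gamma P+\gamma(I-P)$, where $0\le\gamma\le R\zeta/(d-k)\le\zeta/8$.

Let $\mathcal E$ be the event $\|U-\Gamma\|\le\zeta/8$. On $\mathcal E$, the top $k$ eigenvalues of $U$ lie in $[7\zeta/8,(R+1)\zeta]$, and the others lie in $[-\zeta/4,\zeta/4]$. By the Davis–Kahan theorem, the projector $\hat P$ onto the top $k$ eigenvectors satisfies $\|\hat P-P\|\le2\|U-\Gamma\|/\zeta$. Lemma B.1 and Markov's inequality give
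$$\mathbb P(\mathcal E^c)+\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat P-P\|^2\big]=\tilde O\Big(\frac d{n\zeta}+\frac{d^\ell}{(n\zeta)^2}\Big). \tag{6}$$

### B.2 Regression in the Learned Window

**Lemma B.2.** Let $\hat P$ be a fixed orthogonal projector of rank $k$. Put $\xi_j=\sqrt d\,\hat Px_j$ and $h=(nL^2)^{-1/(k+2)}$. Let $\hat y$ be the average of the labels in $I_3$ with weights proportional to $\exp(-\|\xi_j-\xi_{n+1}\|^2/h^2)$, clipped to $[-L,L]$. Its loss is $\tilde O(L^2h^2+L^2\|\hat P-P\|^2)$.

*Proof.* Let $N$ count the $j\in I_3$ with $\|\xi_j-\xi_{n+1}\|\le h$. With probability at least $1-1/n$, the vector $\xi_{n+1}$ lies in a $k$-dimensional ball of radius $O(\sqrt{\log n})$. Partition this ball into $\tilde O(h^{-k})$ cells of diameter at most $h$.

Given that the query lies in a cell of probability $q$, we have $\mathbb E[1/(1+N)]\le1/(|I_3|q)$. Summing over the cells gives
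$$\mathbb E\frac1{1+N}=\tilde O\Big(\frac1{nh^k}\Big)=\tilde O(L^2h^2).$$
This bounds the contribution of $N=0$, where the squared error is at most $4$.

If $N\ge1$, every normalized weight is at most $e/N$. The variance due to label noise is then at most $e/N$, whose expectation obeys the same bound.

It remains to bound the bias. Tokens at distance more than $h\sqrt{3\log n}$ from the query have total weight at most $e/n^2$. Every other token satisfies
$$|f(x_j)-f(x_{n+1})|\le L\big(h\sqrt{3\log n}+2\Delta\big),\qquad\Delta=\max_{j\in I_3\cup\{n+1\}}\sqrt d\,\|(P-\hat P)x_j\|.$$
By (2), $\mathbb E\Delta^2=O(\|P-\hat P\|_F^2\log n)$. Since $\|P-\hat P\|_F^2\le2k\|P-\hat P\|^2$, the lemma follows. ∎

### B.3 The Transformer

The flags sum to one, so the feed-forward map can perform linear maps, coordinatewise products and inner products. It can also set features to zero outside a chosen segment. We use two standard devices.

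*Removing the normalization.* Suppose the start token has key and value zero. Add $M$ to its score and multiply all values by $e^M$. A head with scores $s_{ij}$ and values $v_j$ then outputs
$$\frac{\sum_{j\ge1}e^{s_{ij}}v_j}{1+e^{-M}\sum_{j\ge1}e^{s_{ij}}},$$
which tends to the unnormalized sum as $M\to\infty$.

*Polynomials from temperatures.* For a polynomial $q$ of degree $r$, the function $q((e^{\eta s}-1)/\eta)$ is a linear combination of $1,e^{\eta s},\dots,e^{r\eta s}$. It tends to $q(s)$ as $\eta\to0$. Thus $r+1$ heads compute sums weighted by $q(s_{ij})$.

**Step 1.** A first feed-forward map computes $y_i^2$ and the masked features. The next layer uses $\ell$ heads with scores $b\eta\,x_i^\top x_j-(y_i-y_j)^2/2$, for $b=0,\dots,\ell-1$, and values $x_j\mathbf 1\{j\in I_2\}$. It writes $m_i$ from (4) into token $i$.

**Step 2.** For $|\sigma|\le(R+1)\zeta$, define the polynomial
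$$F(\sigma)=\mathbb P\left[\mathrm{Bin}\Big(J,\frac{\sig'^2}{(R+1)^2\zeta^2}\Big)\ge\frac J{4(R+1)^2}\right]_{\sig'=\sigma}.$$
That is, $F(\sigma)$ is the probability that a binomial variable with $J$ trials and success probability $\sigma^2/((R+1)\zeta)^2$ is at least $J/(4(R+1)^2)$.

By Hoeffding's inequality, $J=O(\log n)$ makes $F$ lie within $n^{-10}$ of $0$ on $[-\zeta/4,\zeta/4]$ and within $n^{-10}$ of $1$ on $[7\zeta/8,(R+1)\zeta]$. So $\|F(U)-\hat P\|\le n^{-10}$ on $\mathcal E$.

If token $j$ holds a vector $v_j$, four heads compute
$$Uv_j=\frac1{2|I_1|}\sum_{i\in I_1}\big((m_i^\top v_j)x_i+(x_i^\top v_j)m_i\big).$$
Horner's rule therefore writes $\tilde\xi_j=\sqrt d\,F(U)x_j$ into every token in $O(\log n)$ layers.

**Step 3.** A feed-forward map computes $\|\tilde\xi_j\|^2$. The last head has values $y_j$ and scores $(2\tilde\xi_j^\top\tilde\xi_{n+1}-\|\tilde\xi_j\|^2)/h^2$, plus a large constant for $j\in I_3$.

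**Errors.** We always have $\|m_i\|,\|U\|\le d^\ell$, and also $1/\zeta\le n$. All vectors and coefficients in Step 2 are therefore bounded by $\exp(O(\log^2n))$. The total amplification of an additive error obeys the same bound.

Choosing $1/\eta$ and then $e^M$ sufficiently large, both of size $\exp(O(\log^2n))$, makes the error in each $\tilde\xi_j$ at most $n^{-10}$. This is uniform in the labels, which enter Step 1 only through a nonpositive term in the score.

On $\mathcal E$, the final attention weights then differ from those of Lemma B.2 by $O(n^{-8})$ in $\ell_1$ norm. Since $\mathbb E\max_jy_j^2\le n$, the effect on the loss is negligible.

The projector $\hat P$ is independent of the third segment and the query, so Lemma B.2 applies conditionally. On $\mathcal E^c$, clipping bounds the squared error by $4L^2$. Together with (6), this proves Theorem 3.1. ∎

## Appendix C Lower Bound for Bounded-State Models

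### C.1 Proof Sketch

We compare the memory under task $w$ with the memory under a null distribution, in which labels are independent of covariates. Their likelihood ratio is a function of $w$, which we cap at $2$ after every example.

Apart from the mass removed by capping, the capped ratio equals one plus the conditional expectation of a sum of increments. Once the starting memory of each pass is fixed, this sum is a martingale. Because the memory takes few values, we only have to test the martingale against $4^S$ fixed functions of $w$. Each test has variance about $\lambda^2d^{-\ell}$ per example, which gives the term $\sqrt{nS\lambda^2/d^\ell}$.

The same estimate shows that the cap is rarely reached under the null. The capped ratio is only a *lower* bound on the true ratio, but a lower bound suffices to control total variation. This one-sidedness lets the argument handle many passes.

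### C.2 A Memory–Sample Inequality

In this subsection, $\pi$ is an arbitrary prior. Under parameter $w$, the examples $Z_1,\dots,Z_n$ are i.i.d. with density $1+r_w$ relative to a distribution $P_0$, where $|r_w|\le1$. We write $\mathbb E_0$ for expectation under $P_0^{\otimes n}$. For $p\ge1$, define
$$\Psi_p=\{\psi:\|\psi\|_{L^1(\pi)}\le1,\ \|\psi\|_\infty\le e^p\},\qquad X_\psi(Z)=\int\psi(w)\,r_w(Z)\,d\pi(w).$$

**Theorem C.1.** Suppose that $\mathbb E_0e^{\theta X_\psi}\le e^{v\theta^2}$ for all $\psi\in\Psi_p$ and $0\le\theta\le\theta_0$. Consider a deterministic algorithm with state $S$. Let $\mathrm{TV}(w)$ be the total variation distance between the laws of its final memory under $w$ and under the null. Then
$$\int\mathrm{TV}(w)\,d\pi(w)\le\varepsilon+5ne^{-p},\qquad\varepsilon:=9\sqrt{nv(S+p)}+\frac{6(S+p)}{\theta_0}.$$

*Proof.* We may assume $\varepsilon<1$.

**Step 1: Conditional independence.** Let $a$ be a tuple of starting memories, one for each pass. Let $M_t^a$ be the tuple of memories after $t$ examples when the passes are started from $a$. For fixed $a$, this is a function of $Z_{\le t}$.

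The actual tuple $a^*$ is the unique one in which the first pass starts from the initial memory and each later pass starts where its predecessor ends. Put $V_t=(a^*,M_t^{a^*})$. This variable takes at most $4^S$ values, and $V_n$ determines the final memory.

The event $V_t=(a,m)$ is the intersection of two events:

- $M_t^a=m$, which depends only on $Z_{\le t}$.
- The passes continued from $m$ end consistently with $a$, which depends only on $Z_{>t}$.

On this event, $V_{\le t}$ is a function of $Z_{\le t}$, and $V_{>t}$ is a function of $Z_{>t}$. Consequently, under the null,
$$(Z_{\le t},V_{\le t})\ \text{and}\ (Z_{>t},V_{>t})\ \text{are independent given}\ V_t. \tag{7}$$

**Step 2: The capped likelihood ratio.** Define functions of $(V_t,w)$ by $\alpha_0=1$ and
$$\bar\alpha_t=\min(\alpha_t,2),\qquad\alpha_t=\mathbb E_0\big[\bar\alpha_{t-1}(1+r_w(Z_t))\mid V_t\big].$$
At values of $V_t$ with null probability zero, set $\alpha_t=1$. Note that $0\le\alpha_t\le4$.

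By (7), the quantity $\Lambda_t=\mathbb E_0[\prod_{i\le t}(1+r_w(Z_i))\mid V_t]$ obeys the same recursion without the cap. Hence $\alpha_t\le\Lambda_t$. Moreover, $\Lambda_n$ is the likelihood ratio of $V_n$.

Put $e_t=\alpha_t-\bar\alpha_t\ge0$ and $G_t=\bar\alpha_{t-1}r_w(Z_t)$. Then $\alpha_t=\mathbb E_0[\alpha_{t-1}-e_{t-1}+G_t\mid V_t]$. If $Y$ is a function of $(Z_{<t},V_{<t})$, then (7) gives
$$\mathbb E_0\big[\mathbb E_0[Y\mid V_{t-1}]\mid V_t\big]=\mathbb E_0[Y\mid V_t].$$
Induction on $t$ therefore yields the identity
$$\alpha_t=1+D_t-\mathbb E_0\Big[\sum_{i<t}e_i\,\Big|\,V_t\Big],\qquad D_t:=\mathbb E_0\Big[\sum_{i\le t}G_i\,\Big|\,V_t\Big]. \tag{8}$$
In particular $\alpha_t\le1+D_t$, and so
$$e_t\le2\cdot\mathbf 1\{D_t>1\}. \tag{9}$$

**Step 3: A martingale bound.** For a bounded function $D$ of $w$, let $\|D\|_*=\sup_{\psi\in\Psi_p}\int\psi D\,d\pi$. The supremum is attained, since $\Psi_p$ is weakly compact in $L^2(\pi)$.

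Fix $t$. For each value $(a,m)$ of $V_t$ with positive probability, choose a maximizer $\psi_{a,m}$ for $D_t((a,m),\cdot)$. This is a deterministic function. Define
$$Y_{a,m}=\sum_{i\le t}\int\psi_{a,m}(w)\,\bar\alpha_{i-1}\big((a,M_{i-1}^a),w\big)\,r_w(Z_i)\,d\pi(w).$$
On the event $V_t=(a,m)$ we have $V_{i-1}=(a,M^a_{i-1})$. Therefore
$$\|D_t((a,m),\cdot)\|_*=\mathbb E_0[Y_{a,m}\mid V_t=(a,m)].$$

The $i$-th summand of $Y_{a,m}$ equals $2X_\psi(Z_i)$ with $\psi=\psi_{a,m}\,\bar\alpha_{i-1}((a,M^a_{i-1}),\cdot)/2$. This $\psi$ belongs to $\Psi_p$ and depends only on $Z_{<i}$. The hypothesis thus gives $\mathbb E_0e^{\theta Y_{a,m}/2}\le e^{nv\theta^2}$. By Jensen's inequality,
$$\mathbb E_0\,e^{\theta\|D_t\|_*/2}\le\sum_{a,m}\mathbb E_0\,e^{\theta Y_{a,m}/2}\le4^Se^{nv\theta^2}.$$

Take $\theta=6(S+p)/\varepsilon$. Then $\theta\le\theta_0$ and $nv\theta^2\le(S+p)/2$. Markov's inequality gives
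$$\mathbb P_0(\|D_t\|_*>\varepsilon)\le\exp\Big(S\log4+\tfrac12(S+p)-3(S+p)\Big)\le e^{-p}. \tag{10}$$

**Step 4: Total variation.** If $\pi(D_t>1)\ge e^{-p}$, the normalized indicator of this set belongs to $\Psi_p$, and so $\|D_t\|_*>1$. Combining (9) and (10),
$$\int\mathbb E_0e_t\,d\pi\le2(e^{-p}+e^{-p})=4e^{-p}.$$
Next, $\Lambda_n\ge\alpha_n\ge0$ and (8) imply
$$\mathrm{TV}(w)\le\mathbb E_0(1-\Lambda_n)_+\le\mathbb E_0\min(1,|D_n|)+\sum_{i<n}\mathbb E_0e_i.$$
Integrate over $w$. Since $\|D_n\|_{L^1(\pi)}\le\|D_n\|_*$, the first term contributes at most $\varepsilon+e^{-p}$ by (10). The sum contributes at most $4ne^{-p}$. ∎

### C.3 Bounds on the Sphere

We now verify the hypothesis of Theorem C.1 for $\pi=\mathcal U^d$. The next lemma follows the hypercontractive method of Klartag and Regev (2011).

**Lemma C.2.** Suppose that $|h|\le\lambda$ and $\hat h_j=0$ for $j<\ell$. Let $p,b\ge1$, $\psi\in\Psi_p$ and $\varphi\in\Psi_b$. Then, for independent $w,x\sim\mathcal U^d$ and $C_1=16e^2(\ell+3)$,
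$$\big|\mathbb E[\psi(w)\varphi(x)h(\sqrt d\,w^\top x)]\big|\le\lambda\,(C_1pb/d)^{\ell/2}.$$

*Proof.* Let $\rho=\frac12(C_1pb/d)^{1/2}$. The left side is always at most $\lambda$, so we may assume $\rho\le1/2$. By (1), it is also at most
$$\lambda\sum_{j\ge\ell}N_j^{-1/2}\,\|\Pi_j\psi\|_2\,\|\Pi_j\varphi\|_2. \tag{11}$$

For $q\ge2$, Hölder's inequality and (2) give
$$\|\Pi_j\psi\|_2\le(q-1)^{j/2}\|\psi\|_{q/(q-1)}\le q^{j/2}e^{p/q}.$$
Choosing $q=2\max(1,p/j)$ yields $\|\Pi_j\psi\|_2\le(2e\max(1,p/j))^{j/2}$. The same holds for $\varphi$ with $b$ in place of $p$.

Put $J=\ell+\lceil p+b\rceil\le(\ell+3)pb$. For $\ell\le j\le J$, the $j$-th summand in (11) is at most
$$\big(4e^2\max\{j,p,b,pb/j\}/d\big)^{j/2}\le\rho^j.$$
By Cauchy–Schwarz, the summands with $j>J$ total at most
$$N_J^{-1/2}\|\psi\|_2\|\varphi\|_2\le(J/d)^{J/2}e^{(p+b)/2}\le(eJ/d)^{J/2}\le\rho^\ell.$$
Hence (11) is at most $3\lambda\rho^\ell\le\lambda(2\rho)^\ell$. ∎

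**Lemma C.3.** In the setting of Theorem 4.1, let $P_0=\mathcal U^d\otimes\bar\nu$ and $r_w(x,y)=r(y,\sqrt d\,w^\top x)$. Put $d_*=d/(C_1p)$. The hypothesis of Theorem C.1 holds with
$$\theta_0=\frac{d_*}{2\lambda},\qquad v=O(\lambda^2d_*^{-\ell}).$$

*Proof.* Since the task has order $\ell$, the function $h=r(y,\cdot)$ satisfies the assumptions of Lemma C.2 for almost every $y$. Fix such a $y$ and a function $\psi\in\Psi_p$. Then $X=X_\psi(x,y)$ has mean zero over $x$, and $|X|\le\lambda$.

Define $\beta=d_*(|X|/\lambda)^{2/\ell}\le d_*$. We claim that
$$\mathbb P(\beta>b)\le e^{-b}\qquad\text{for all }b\ge1.$$
Otherwise $\varphi=\operatorname{sign}(X)\mathbf 1\{\beta>b\}/\mathbb P(\beta>b)$ belongs to $\Psi_b$ and satisfies $\mathbb E[\varphi X]>\lambda(b/d_*)^{\ell/2}$. This contradicts Lemma C.2.

For $0\le\theta\le\theta_0$ we have $\theta|X|\le\frac{d_*}2(\beta/d_*)^{\ell/2}\le\beta/2$. Using $e^z\le1+z+z^2e^{|z|}/2$, we get
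$$\mathbb Ee^{\theta X}\le1+\frac{\theta^2\lambda^2}{2d_*^\ell}\,\mathbb E\big[\beta^\ell e^{\beta/2}\big]\le\exp\big(O(\theta^2\lambda^2d_*^{-\ell})\big).$$
Under $P_0$ the label is independent of $x$, so we may average over $y$. ∎

**Proof of Theorem 4.1.** Condition on the query and on the randomness of the predictor. Both are independent of $w$ and of the context. Clip the prediction to $[-L,L]$, which does not increase the loss. The squared error then lies in $[0,4L^2]$.

Under the null, the prediction is independent of $w$. Its average squared error is therefore at least
$$\operatorname{Var}_w\,g(\sqrt d\,w^\top x_{n+1})=\operatorname{Var}g(u).$$
Passing from the null to the true distribution lowers this error by at most $4L^2\int\mathrm{TV}(w)\,d\pi(w)$. Apply Theorem C.1 and Lemma C.3 with $p=\log(nd)$, so that $ne^{-p}=1/d$. ∎

## Appendix D A Matching Bounded-State Predictor

We prove Theorem 4.2(c) by running power iteration on a part of the moment tensor. Put $X=\sqrt d\,x$, and in this section let subscripts on $X$ and $w$ denote coordinates.

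A product of $\ell$ distinct coordinates is harmonic. By (1) and Lemma A.2,
$$\mathbb E[yX_{i_1}\cdots X_{i_\ell}]=\theta\,w_{i_1}\cdots w_{i_\ell},\qquad|\theta|=\Theta(\lambda). \tag{12}$$
Distinct such products are orthogonal and have second moment at most one. Since $y^2=1$, multiplying $y$ by any linear combination of them with a unit coefficient vector gives a variable of variance at most one.

**The matrix.** Let $r=\lfloor\ell/2\rfloor$ and $s=\lfloor S^{1/r}/\log d\rfloor$, so that $s\to\infty$ and $s=o(d)$. Choose disjoint coordinate blocks $J_1,\dots,J_{2r}$ of size $s$. Let $X_\circ$ be one further coordinate if $\ell$ is odd, and $1$ otherwise. Define
$$a(x)=X_{J_1}\otimes\cdots\otimes X_{J_r},\qquad b(x)=X_{J_{r+1}}\otimes\cdots\otimes X_{J_{2r}}.$$
By (12), $\mathbb E[yX_\circ a(x)b(x)^\top]=\tau a_*b_*^\top$, where $a_*,b_*$ are the normalized tensor products of the corresponding blocks of $w$.

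With probability $1-o(1)$ over $w$, the following hold:

- $\|w_{J_i}\|^2=\Theta(s/d)$ for every $i$.
- $|\tau|=\Omega(\lambda s^rd^{-\ell/2}/\log d)$.
- The first coordinate of $b_*$ has magnitude at least $s^{-r/2}/\log d$.

**Power iteration.** Start from the first basis vector. Multiply alternately by the empirical matrix and by its transpose, normalizing after each step. Each step uses a fresh batch of $m=\lceil d^\ell\log^9d/(\lambda^2s^r)\rceil$ examples. The product is accumulated one example at a time, so only $O(s^r)$ numbers are stored.

The sampling error in one step has expected squared norm at most $s^r/m$. Its component along the target vector has variance at most $1/m$. By Markov's inequality, with probability $1-o(1)$ the following bounds hold in all of $O(\log d)$ steps. The norm of the error is at most $|\tau|/\log^2d$, and its component along the target is at most $|\tau|s^{-r/2}/\log^2d$.

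Suppose the current vector has absolute overlap $c\ge s^{-r/2}/\log d$ with its target. The angle between the next vector and its target then has tangent at most $2/(c\log^2d)$. After $O(\log d)$ steps we thus have unit vectors $\hat a,\hat b$ within $o(1)$ of $\pm a_*,\pm b_*$.

**Recovering the direction.** We next form a unit tensor $T$ within $o(1)$, up to sign, of the normalized product of the first $\ell-1$ blocks of $w$. For odd $\ell$, take $T=\hat a\otimes\hat b$. For even $\ell$, first replace $\hat b$ by the top left singular vector of its $s^{r-1}\times s$ reshaping.

On a new batch, average $y\,\langle T,X_{J_1}\otimes\cdots\otimes X_{J_{\ell-1}}\rangle X_i$ for each coordinate $i$ outside the blocks. By (12), the mean is $\tau'w_i$ with $|\tau'|=\Omega(\lambda(s/d)^{(\ell-1)/2})$. The total expected squared error is at most $d/m=o(\tau'^2)$. The blocks carry only $o(1)$ of $\|w\|^2$. Normalizing therefore gives $\hat w$ within $o(1)$ of $\pm w$, with probability $1-o(1)$.

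**Prediction.** The function $g_0$ is Lipschitz, and it is even or odd. So $\hat f(x)=\lambda g_0(\sqrt d\,\hat w^\top x)$ is within $o(\lambda)$ of $\pm f$ in $L^2$. Since $m\lambda^2\to\infty$, the average of $y\hat f(x)$ on one last batch identifies the sign with probability $1-o(1)$. Output $\hat f(x_{n+1})$ with that sign.

The squared error is always at most $4\lambda^2$, so the loss is $o(\lambda^2)$. The predictor makes one pass over $O(m\log d)=\tilde O(d^\ell/(\lambda^2S))$ examples and stores $O(s^r+d)$ numbers. Rounding these numbers to $O(\log d)$ bits adds an inverse-polynomial error that the estimates above absorb. Its state is therefore $\tilde O(S)$. ∎
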